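\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assumption}[theo]{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\cb}{\mathsf{c}_\beta}
\newcommand{\db}{\mathsf{d}_\beta}
\newcommand{\Risk}{\mathcal{R}_{N,n}}
\newcommand{\rin}{r^{\mathrm{in}}_{N,n}}
\newcommand{\rout}{r^{\mathrm{out}}_{N}}

\title{Exact asymptotics of the minimax risk for the diffusion coefficient\\ from i.i.d.\ SDE paths, on the real line and on growing intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

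\begin{document}
\maketitle

\begin{abstract}
We observe $N$ independent paths of a scalar diffusion on $[0,1]$ with time step $1/n$, and we estimate the square of its diffusion coefficient over a H\"older class of smoothness $\beta\ge1$. Ella-Mintsa (2025) proved a minimax lower bound of order $(Nn)^{-2\beta/(2\beta+1)}$ and suggested that it might be attained on the real line. We determine the minimax risk at high frequency up to a factor $1+o(1)$. On the real line it is a constant times $N^{-1}(\log N)^{-\beta-1}$. The constant does not depend on the drift, and is given by the value of a game in which a H\"older function has to be predicted beyond a Gumbel distributed point. On $[-A_N,A_N]$ there is a sharp transition at $A_N=\kappa_0\sqrt{2\log N}$, where $\kappa_0$ is the ellipticity constant. Above it, the risk is equivalent to the risk on the line. Below it, and on compact intervals, the risk is equivalent to a constant times $(Nn)^{-2\beta/(2\beta+1)}$, and we identify this constant as well.
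\end{abstract}

\section{Introduction}

Let $X$ solve
\begin{equation}\label{eq:model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad t\in[0,1],\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion and neither $b$ nor $\sigma$ is known. The data are the values $X^j_{k\Delta}$, $1\le j\le N$, $0\le k\le n$, of $N$ independent copies of $X$ on the grid of step $\Delta=1/n$. The function to estimate is $a=\sigma^2$. The loss is the mean squared error along a new path, restricted to a set $I$ which is a compact interval, a growing interval or the real line. In each case we look for an asymptotic equivalent of the minimax risk. Throughout, $\gamma=2\beta/(2\beta+1)$, and all rates refer to the squared loss.

\subsection{Motivation}

An estimator of $\sigma^2$ is often applied to paths that were not used to build it, as in plug-in classification \cite{DDET}. It then makes two kinds of error. In the region visited by the sample, the error comes from noise, and decreases when either $N$ or $n$ grows. Outside that region the estimator has to extrapolate, and a finer grid is of no help. To choose between more paths and more observations per path, one needs to know which error dominates and how large it is.

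\subsection{Related works}

For a single path, a kernel estimator was introduced in \cite{FZ}, and minimax rates were obtained in \cite{Hof} conditionally on a lower bound for the local time. Low-frequency data are treated in \cite{GHR,Cho}, and ergodic diffusions on non-compact supports in \cite{EM26}.

For repeated paths, \cite{EM24} obtains the rate $(Nn)^{-\gamma}$ on a compact interval when $n\propto N$ and $\beta>3/2$, and the rate $N^{-\beta/(\beta+1)}$, up to logarithms, on $\R$. The closest work is that of Ella-Mintsa \cite{EM25}. Its Theorems 4.1 and 4.2 give the lower bound $c(Nn)^{-\gamma}$ on the three types of sets, for $n\propto N^2$ and $\beta\ge4$. Its Theorem 3.1 gives the upper bound $C(\log N)^\beta(Nn)^{-\gamma}$ on $[-A_N,A_N]$, for $n\propto N$ and $A_N\propto\sqrt{\log N}$, under a condition on an inverse Gram matrix. On $\R$, its bound for the squared risk is $e^{c\sqrt{\log N}}N^{-3\beta/(4\beta+2)}$, and its conclusion suggests that a different estimator could close the gap with the lower bound. Recently, Ribordy \cite{Rib} found minimax rates on compact domains in dimension at least two. He also showed that, from dimension three on, the number of paths alone limits the accuracy.

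All these results hold up to constant factors at best. Exact minimax constants go back to Pinsker \cite{Pin}, for Sobolev classes; see \cite{Dal} for the drift of an ergodic diffusion. For H\"older classes and the uniform loss, the constant is the value of an optimal recovery problem \cite{Kor,Don,KN}. Our constants are likewise values of limit problems that involve only $\beta$.

\subsection{Main contributions}

Let $\Risk(I)$ be the minimax risk on $I$ when $\sigma^2$ has H\"older radius $R$ and $\kappa_0\le\sigma\le\kappa_1$. The following statements hold for a range of $(N,n)$ that contains both $n\propto N$ and $n\propto N^2$ as soon as $\beta>3/2$.
\begin{enumerate}
\item Our main result is that, on the real line,
\[
\Risk(\R)\sim\frac{2\,\db\,R^2\kappa_1^{2\beta}}{N\,(2\log N)^{\beta+1}},
\]
where $\db$ is the value of the prediction game \eqref{eq:game}. This improves the lower and the upper bound of \cite{EM25} by powers of $N$, and shows that no estimator reaches $(Nn)^{-\gamma}$ on $\R$.
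\item The same equivalent holds on $[-A_N,A_N]$ if $\liminf A_N/\sqrt{2\log N}>\kappa_0$.
\item This threshold is sharp. If $\limsup A_N/\sqrt{2\log N}<\kappa_0$, and also on compact intervals, the risk is equivalent to the multiple of $(Nn)^{-\gamma}$ given in \eqref{eq:rates}. There is no logarithmic factor and no assumption on a Gram matrix.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:frame} describes the model and defines the two constants. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and the lower bounds, which are combined in Corollary~\ref{cor:main}. Section~\ref{sec:concl} concludes, and Section~\ref{sec:proofs} contains the proofs.

\section{Framework and assumptions}\label{sec:frame}

Fix $\beta\ge1$, $R,L>0$ and $0<\kappa_0<\kappa_1$. Write $\beta=d+\alpha$ with $d$ an integer and $\alpha\in(0,1]$. For a $C^d$ function on an interval, set
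\[
[g]=\sup_{x\ne y}\frac{|g^{(d)}(x)-g^{(d)}(y)|}{|x-y|^\alpha}.
\]

\begin{assumption}
The function $a=\sigma^2$ belongs to $\mathcal A=\{a\in C^d(\R):[a]\le R,\ \kappa_0^2\le a\le\kappa_1^2\}$.
\end{assumption}

\begin{assumption}
The function $\mu=b/a$ belongs to $\mathcal M$, an arbitrary non-empty set of $L$-Lipschitz functions bounded by $L$.
\end{assumption}

Both assumptions are in force throughout, and $\Theta=\mathcal A\times\mathcal M$. We use the classical interpolation inequality on an interval $J$:
\begin{equation}\label{eq:interp}
\sup_J|g^{(i)}|\le C\Big(r^{-i}\sup_J|g|+r^{\beta-i}[g]\Big),\qquad i\le d,\quad 0<r\le|J|.
\end{equation}
It shows that $a$, $\sigma$ and $b$ are bounded and Lipschitz, uniformly over $\Theta$. Conversely, every bounded Lipschitz drift is covered when $L$ is large enough. The drifts allowed in the upper bounds of \cite{EM25} are of this kind, and the lower bounds there use $\mathcal M=\{0\}$.

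\subsection{Definitions and notations}

Let $p_t(x,y)$ be the transition density of $X$, and put
\[
f_n(x)=\frac1n\sum_{k=1}^{n-1}p_{k\Delta}(0,x),\qquad f(x)=\int_0^1p_t(0,x)\,dt .
\]
We write $f^\mu$ for $f$ when the parameter is $(\kappa_1^2,\mu)$. The norm is that of \cite{EM25},
\[
\|g\|_n^2=\E\Big[\frac1n\sum_{k=0}^{n-1}g^2(X_{k\Delta})\Big]=\frac{g^2(0)}n+\int g^2f_n ,
\]
and the minimax risk, over all estimators, is
\[
\Risk(I)=\inf_{\w a}\ \sup_{(a,\mu)\in\Theta}\E\,\|(\w a-a)\one_I\|_n^2 .
\]
Limits are taken as $N\to\infty$, with $n=n_N$. We set
\[
h=(Nn)^{-1/(2\beta+1)},\qquad u=\sqrt{2\log N}.
\]
The norm of $L^2[0,1]$ is $\|\cdot\|$, and $e_0=1,e_1,\dots$ are the orthonormal Legendre polynomials on $[0,1]$.

\subsection{Two limit problems}

\paragraph{Prediction.} For a $C^d$ function $g$ on $\R$, let
\[
g_s(t)=g(s+t)-\sum_{i\le d}g^{(i)}(s)\,t^i/i!
\]
be its Taylor remainder at $s$. Let $g^-$ denote the restriction of $g$ to $(-\infty,0]$. Let $\mathcal G$ be the set of $g$ with $[g]\le1$ and $g(0)=\dots=g^{(d)}(0)=0$. It is compact for locally uniform convergence, and by \eqref{eq:interp} the map $(s,g)\mapsto g_s$ is continuous from $\R\times\mathcal G$ to $\mathcal G$. Let $G$ have the Gumbel law $\P(G\le s)=\exp(-e^{-s})$. Define
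\begin{equation}\label{eq:game}
\db=\inf_\Pi\ \sup_{g\in\mathcal G}\ \E\Big[e^{-G}\int_0^\infty\big(\Pi(G,g_G^-)(t)-g_G(t)\big)^2e^{-t}\,dt\Big],
\end{equation}
where $\Pi$ ranges over Borel maps with values in $L^2(\R_+,e^{-t}dt)$. The player sees $g$ without noise to the left of $G$, and must predict it to the right of $G$.

\paragraph{White noise.} For $\mathcal F\subset L^2[0,1]$, let $\rho(\eps,\mathcal F)=\inf_{\w g}\sup_{g\in\mathcal F}\E\|\w g-g\|^2$ when one observes $g(t)dt+\eps\,dB_t$ on $[0,1]$, with $B$ a Brownian motion. Equivalently, one observes $y_i=\langle g,e_i\rangle+\eps\xi_i$, $i\ge0$, with independent standard normal $\xi_i$. Put $\rho(\eps)=\rho(\eps,\{[g]\le1\})$.

\begin{lemma}\label{lem:const}
\textup{(i)} We have $e^{-1}D_\beta\le\db\le D_\beta$, where $D_\beta=\Gamma(2\beta+1)\Gamma(\alpha+1)^2/\Gamma(\beta+1)^2$.

\textup{(ii)} The limit $\cb=\lim_{\eps\to0}\eps^{-2\gamma}\rho(\eps)$ exists in $(0,\infty)$.
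\end{lemma}

For integer $\beta$, $D_\beta=\binom{2\beta}{\beta}$. The two equivalents of the minimax risk are
\begin{equation}\label{eq:rates}
\rout=\frac{2\,\db R^2\kappa_1^{2\beta}}{N u^{2\beta+2}},\qquad
\rin(I)=\cb\,R^{2-2\gamma}\Big(\frac{2\kappa_1^4}{Nn}\Big)^{\gamma}\sup_{\mu\in\mathcal M}\int_I(f^\mu)^{1-\gamma}.
\end{equation}
The supremum is finite even for $I=\R$, by Lemma~\ref{lem:dens} below.

\subsection{Local estimation of the square of the diffusion coefficient}

The normalized squared increments follow the usual regression model
\begin{equation}\label{eq:reg}
U^j_k:=\frac{(X^j_{(k+1)\Delta}-X^j_{k\Delta})^2}{\Delta}=a(X^j_{k\Delta})+\varrho^j_k+\zeta^j_k,\qquad|\varrho^j_k|\le C\Delta^{(\beta\wedge2)/2}.
\end{equation}
Here the $\zeta_k^j$ are martingale differences for the lexicographic order on $(j,k)$. Their conditional moments of each order are bounded, and their conditional variance is $2a^2(X^j_{k\Delta})+O(\sqrt\Delta)$. These facts are checked in Section~\ref{sec:cells}.

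A \emph{cell} is an interval $J$ with left endpoint $x_J$ and length $l$ such that $|x_J|\le3\kappa_1u$ and $1/n\le l\le1/u$. We put $f_J=f_n(x_J)$, $w_J=Nnlf_J$ and $t^j_k=(X^j_{k\Delta}-x_J)/l$. The symbol $\sum_{(J)}$ denotes the sum over the pairs $(j,k)$ with $1\le k\le n-1$ and $X^j_{k\Delta}\in J$. Let $\w a_J$ be the polynomial $P$ of degree at most $d$ that minimizes $\sum_{(J)}(U^j_k-P(X^j_{k\Delta}))^2$. Least squares estimators are set to $0$ when they are not unique.

\begin{lemma}\label{lem:cell}
Let $\log N=o(n)$. For $N$ large, the following hold uniformly over $\Theta$ and over cells.

\textup{(i)} $f_n\asymp f_J$ on $J$. If $|\phi|\le1$ and $0<\eta\le1$, then
\[
\P\Big(\Big|\sum\nolimits_{(J)}\phi(t^j_k)-Nnl\int_0^1\phi(t)f_n(x_J+lt)\,dt\Big|>\eta w_J\Big)\le2e^{-c\eta^2Nf_J}.
\]

\textup{(ii)} There is an event $\Omega_J$ with $\P(\Omega_J^c)\le Ce^{-cNf_J}$ such that
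\[
\E\Big[\one_{\Omega_J}\sup_J|\w a_J-a|^2\Big]\le C\big(l^{2\beta}+\Delta^{\beta\wedge2}+1/w_J\big).
\]
\end{lemma}

We shall ask that the squared bias in \eqref{eq:reg} be negligible with respect to $\rout$ or to $\rin$:
\begin{align}
N(\log N)^{\beta+1}&=o(n^{\beta\wedge2}),\tag{C1}\label{C1}\\
(Nn)^\gamma&=o(n^{\beta\wedge2}).\tag{C2}\label{C2}
\end{align}
For $n\propto N$, \eqref{C1} means $\beta>1$ and \eqref{C2} means $\beta>3/2$. For $n\propto N^2$, \eqref{C1} always holds and \eqref{C2} means $\beta>1$. Each condition implies $\log N=O(\log n)$ and $nh\to\infty$. Condition \eqref{C2} also implies $\Delta=o(h^2)$ and $\Delta=o(h^\beta)$.

\section{Upper bounds of the risk of estimation}\label{sec:upper}

\begin{theo}\label{thm:upR}
Under \eqref{C1}, $\ \Risk(\R)\le(1+o(1))\,\rout$.
\end{theo}

The size of $\rout$ has a simple explanation. The largest observation fluctuates on the scale $\sigma/u$. The region beyond it has $f_n$-mass of order $1/(Nu^2)$, and the extrapolation error there is of order $R(\sigma/u)^\beta$. Our estimator uses least squares inside the range of the data, and a nearly optimal strategy of the game \eqref{eq:game} at both ends. That strategy needs the value of $G$. This value is not observed, because the centring of the maximum depends on $(a,\mu)$. We recover it from an intermediate order statistic, in the manner of Weissman \cite{Wei}.

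\begin{theo}\label{thm:upI}
Assume \eqref{C2}.

\textup{(i)} If $I$ is a compact interval with non-empty interior and $\log n=o(N)$, then
\[
\Risk(I)\le(1+o(1))\,\rin(I).
\]

\textup{(ii)} If $A_N\to\infty$, $\limsup A_N/u<\kappa_0$ and $\log\log n=o(\log N)$, then
\[
\Risk([-A_N,A_N])\le(1+o(1))\,\rin(\R).
\]
\end{theo}

\section{Lower bounds of the risk of estimation}\label{sec:lower}

\subsection{Lower bounds on a compact interval}

Let $I$ be a compact interval with non-empty interior.

\begin{theo}\label{thm:lowI}
Under \eqref{C2}, $\ \Risk(I)\ge(1+o(1))\,\rin(I)$.
\end{theo}

As in \cite{EM25}, the proof starts from the transition density formula of \cite{DF}. The remainders are summed as martingale differences, so that only their squares accumulate. This removes the restrictions $n\propto N^2$ and $\beta\ge4$.

\begin{prop}\label{prop:few}
There are $c,C>0$ such that $\Risk(I)\ge ce^{-CN}$ for all $N\ge1$ and $n\ge2$. The same holds for the squared $L^2(I)$ loss.
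\end{prop}

Thus the rate $(Nn)^{-\gamma}$ requires $\log n=O(N)$. For $N=1$, the lower bound $cn^{-\gamma}$ of \cite[Theorem 4.1]{EM25} can be replaced by a constant. The upper bound of order $n^{-\gamma}$ quoted there therefore cannot hold uniformly for this risk, and some conditioning, as in \cite{Hof}, is needed.

\subsection{Lower bound on the real line and on large intervals}

We allow $A_N=\infty$, in which case $[-A_N,A_N]$ means $\R$.

\begin{theo}\label{thm:lowR}
If $\log N=o(n)$ and $\liminf A_N/u>\kappa_0$, then $\ \Risk([-A_N,A_N])\ge(1+o(1))\,\rout$.
\end{theo}

Both ellipticity constants play a role. The unfavourable diffusions have $\sigma=\kappa_0$ on most of their range, which keeps the maximum near $\kappa_0u$. Around that maximum they have $\sigma$ close to $\kappa_1$, which makes the extrapolation distance as long as possible.

The risk increases with $I$, and $\rin([-A,A])/\rin(\R)\to1$ as $A\to\infty$. The four theorems therefore give the following result.

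\begin{coro}\label{cor:main}
Under \eqref{C1}, if $\liminf A_N/\sqrt{2\log N}>\kappa_0$, then
\[
\Risk([-A_N,A_N])\sim\Risk(\R)\sim\frac{2\,\db\,R^2\kappa_1^{2\beta}}{N(2\log N)^{\beta+1}}.
\]
Under the conditions of Theorem~\ref{thm:upI}, $\Risk(I)\sim\rin(I)$ in case \textup{(i)}, and $\Risk([-A_N,A_N])\sim\rin(\R)$ in case \textup{(ii)}.
\end{coro}

Since $\rout$ does not depend on $\mathcal M$, the first statement also holds when $b$ itself ranges over any uniformly bounded and uniformly Lipschitz class that contains $0$.

\section{Conclusion}\label{sec:concl}

We have found the minimax risk up to a factor $1+o(1)$ on the three types of sets considered in \cite{EM25}. On the real line the risk is entirely due to extrapolation. Once \eqref{C1} holds, neither a finer grid nor knowledge of $\mu$ reduces it to first order.

Several questions remain. We have no closed form for $\db$ or $\cb$, and our estimators depend on the constants of the class. Conditions \eqref{C1} and \eqref{C2} come from the bias of the squared increments, and we do not claim that they are necessary. The critical case $A_N\sim\kappa_0\sqrt{2\log N}$ is not treated.

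\section{Proofs}\label{sec:proofs}

The constants $c,C$ and the terms $o(\cdot)$, $O(\cdot)$ are uniform in the parameter. They may depend on auxiliary quantities, such as $\eta$ or $T$, that are fixed before $N\to\infty$. All estimators of $a$ are finally projected on $[\kappa_0^2,\kappa_1^2]$. This can only reduce the error, and it makes the loss bounded.

\subsection{Transition densities, extremes and time change}

Lemmas~\ref{lem:dens} and~\ref{lem:tail} use only the ellipticity constants, a bound on $b$ and a Lipschitz constant of $\sigma$. They apply to $-X$ as well.

Let $S(x)=\int_0^x1/\sigma$. The process $Y=S(X)$ solves $dY=\nu(Y)dt+dW$, where $\nu=(\mu\sigma-\sigma'/2)\circ S^{-1}$ is bounded by a constant $K$. Let $H(y)=\int_0^y\nu$, and let $\varphi_t$ be the $\mathcal N(0,t)$ density. The transition density of $Y$ is continuous \cite[Section 4.11]{IM}, and we write it as
\[
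\tilde p_t(y,z)=\varphi_t(z-y)\,e^{H(z)-H(y)}\Lambda_t(y,z),\qquad \tilde p(y):=\tilde p_1(0,y).
\]
When $\nu$ is Lipschitz, the formulas of Girsanov and It\^o give, as in \cite{DF},
\begin{equation}\label{eq:DF}
\Lambda_t(y,z)=\E\exp\Big(-\frac12\int_0^t(\nu'+\nu^2)(B_s)\,ds\Big),
\end{equation}
where $B$ is a Brownian bridge from $y$ to $z$ on $[0,t]$.

\begin{lemma}\label{lem:dens}
Let $t\le1$ and $n\ge2$.
\begin{enumerate}
\item[(i)] $|\log\Lambda_t|\le C\sqrt t$. Hence $p_t(x,x')\le Ct^{-1/2}e^{-c(x-x')^2/t}$ and $f_n(x)+f(x)\le Ce^{-cx^2}$.
\item[(ii)] For fixed $t_1>0$ and $t,t'\in[t_1,1]$, $\Lambda_t(0,y)-\Lambda_{t'}(0,y')\to0$ uniformly as $|t-t'|+|y/t-y'/t'|\to0$.
\item[(iii)] With $y=S(x)$, $f_n(x)\le C\tilde p(y)/(1+y^2)$. If $y^2\le n$, then also $f_n(x)\ge c\tilde p(y)/(1+y^2)$.
\item[(iv)] On compact sets, the functions $f_n$ and $f$ are equicontinuous and bounded away from $0$, and $f_n-f\to0$ uniformly as $n\to\infty$.
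\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose first that $\nu$ is smooth with bounded derivatives. We use the forward-backward representation of quadratic covariation \cite{FPS}. Write $B_s=y+s(z-y)/t+\tilde B_s$ and $F(s,x)=\nu(y+s(z-y)/t+x)$. Then $Q=\int_0^t\nu'(B_s)ds$ is the covariation of $F(s,\tilde B_s)$ and $\tilde B_s$. Passing to the limit in Riemann sums gives
\[
Q=-\int_0^tF(s,\tilde B_s)\,d\tilde B_s-\int_0^tF(t-s,\tilde B_{t-s})\,d_s\tilde B_{t-s}.
\]
Both integrators are bridges from $0$ to $0$. Such a bridge is a Brownian motion with drift $-\tilde B_s/(t-s)$, and $\|\tilde B_s\|_{L^p}\le\sqrt{p(t-s)}$. Since $|F|\le K$, we get $\|Q\|_{L^p}\le CK\sqrt{pt}$ for all $p\ge1$. Hence $\E e^{|Q|}\le1+C\sqrt t$. By \eqref{eq:DF} and Jensen's inequality, $|\log\Lambda_t|\le C\sqrt t$, with $C$ depending only on $K$. For general $\nu$, mollify. The laws of $Y$ converge in total variation by Girsanov's theorem, so the bound passes to the limit. The Gaussian bounds follow because $H$ is $K$-Lipschitz.

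(ii) For $t_0<t$, the Chapman--Kolmogorov equation and (i) give
\[
\Lambda_t(0,y)=\E[\Lambda_{t_0}(0,\xi)\Lambda_{t-t_0}(\xi,y)]=\E\Lambda_{t_0}(0,\xi)+O(\sqrt{t-t_0}),\qquad\xi\sim\mathcal N\Big(\frac{t_0y}t,\frac{t_0(t-t_0)}t\Big).
\]
Apply this to $(t,y)$ and $(t',y')$ with $t_0=t\wedge t'-\delta$. For fixed $\delta$, the total variation distance between the two normal laws tends to $0$. Then let $\delta\to0$.

(iii) By (i),
\begin{equation}\label{eq:ratio}
\tilde p_t(0,y)\asymp\tilde p(y)\,t^{-1/2}e^{-y^2(1-t)/(2t)}.
\end{equation}
In $f_n(x)/\tilde p(y)$, the times $k\Delta\le1/2$ contribute $O(e^{-y^2/4})$. The other times contribute $O(1\wedge y^{-2})$, by summing a geometric series. For the lower bound, keep the indices with $1\le n-k\le\lceil n/(2+2y^2)\rceil$. For these, $k\Delta\ge1/3$ and $y^2(1-k\Delta)\le3/2$.

(iv) The lower bound follows from (i). By (ii), $(t,x)\mapsto p_t(0,x)$ is equicontinuous for $t\ge t_1$ and $x$ in a compact set. The times $t\le t_1$ contribute $O(\sqrt{t_1})$ to $f_n$ and to $f$. The remaining claims follow.
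\end{proof}

Let $q(x)=\P(\max_{[0,1]}X\ge x)$. The law of $Y$ is equivalent to Wiener measure, so $q$ is continuous and strictly decreasing on $\R_+$. Define $x_N$ by $Nq(x_N)=1$, and put $\lambda=\sigma(x_N)/u$.

\begin{lemma}\label{lem:tail}
Let $\log N=o(n)$. Then $\log q(x)=-S(x)^2/2+O(x)$ as $x\to\infty$, and $S(x_N)=u+O(1)$. Locally uniformly in $t\in\R$,
\begin{equation}\label{eq:gumbel}
Nq(x_N+\lambda t)\to e^{-t},\qquad Nu^2\lambda f_n(x_N+\lambda t)\to e^{-t}.
\end{equation}
Moreover, if $u/3\le S(x)\le2u$ and $z\ge0$, then
\begin{equation}\label{eq:dom}
f_n(x+z)\le Cu^{-1}q(x+1/u)\,e^{-cuz}.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=S(x)\to\infty$. By Lemma~\ref{lem:dens}(i) and (ii), locally uniformly in $r\ge0$ and $s\in\R$,
\begin{equation}\label{eq:local}
\tilde p_{1-r/y^2}(0,y+s/y)/\tilde p(y)\to e^{-r/2-s}.
\end{equation}
Also $\tilde p(y+s/y)\le C\tilde p(y)e^{-s/2}$ for $s\ge0$. With \eqref{eq:ratio} and dominated convergence, we get for fixed $\delta\in(0,1)$
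\[
\P(Y_1\ge y)\sim\frac{\tilde p(y)}y,\qquad\P(Y_{1-\delta}\ge y)=o\Big(\frac{\tilde p(y)}y\Big),\qquad\sigma(x)f_n(x)\sim\frac{2\tilde p(y)}{y^2}\ \text{ if }y^2=o(n).
\]
Let $T_y$ be the hitting time of $y$ by $Y$. Started from $y$, the process is above $y$ at time $s$ with a probability between $\Phi(-K\sqrt s)$ and $\Phi(K\sqrt s)$, where $\Phi$ is the normal distribution function. By the strong Markov property,
\[
\P(T_y\le1-\delta)\le C\,\P(Y_{1-\delta}\ge y)=o(\tilde p(y)/y).
\]
A second application gives $\P(Y_1\ge y)=(\frac12+O(\sqrt\delta))\,q(x)+o(\tilde p(y)/y)$. Hence $q(x)\sim2\tilde p(y)/y$, and $\sigma(x)f_n(x)\sim q(x)/y$ if $y^2=o(n)$.

The first two claims follow from $\log\tilde p(y)=-y^2/2+O(y)$. The limits \eqref{eq:gumbel} follow from \eqref{eq:local}, because $S(x_N+\lambda t)=S(x_N)+t/u+O(u^{-2})$. Finally, \eqref{eq:dom} follows from Lemma~\ref{lem:dens}(iii), the exponential bound on $\tilde p(y+s/y)$, and $q(x+1/u)\asymp\tilde p(y)/u$.
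\end{proof}

\paragraph{Time change.} Let $Z$ solve $dZ_s=\mu(Z_s)ds+dW_s$ with $Z_0=0$. Let $\tau^a$ be the inverse of $s\mapsto\int_0^sdr/a(Z_r)$. Then $(Z_{\tau^a_t})_{t\le1}$ has the law of $X$, and
\begin{equation}\label{eq:order}
a\le\bar a\quad\Longrightarrow\quad\tau_1^a\le\tau_1^{\bar a}.
\end{equation}
For $\phi\ge0$ we have $\int\phi\,af=\E\int_0^{\tau_1^a}\phi(Z_s)ds$, and $\inf a\le\tau_1^a\le\kappa_1^2$. Together with Lemma~\ref{lem:dens}(iv), this gives
\begin{equation}\label{eq:mono}
af\le\kappa_1^2f^\mu,\qquad\text{and}\qquad f\to f^\mu\text{ locally uniformly as }\|a-\kappa_1^2\|_\infty\to0 .
\end{equation}

\subsection{The limit problems}

\begin{proof}[Proof of Lemma~\ref{lem:const}]
(i) Let $g_*(t)=\Gamma(\alpha+1)t_+^\beta/\Gamma(\beta+1)$. Then $g_*\in\mathcal G$, every $g\in\mathcal G$ satisfies $|g(t)|\le g_*(|t|)$, and $\int g_*^2e^{-t}dt=D_\beta$. As $\E e^{-G}=1$, the rule $\Pi=0$ has risk at most $D_\beta$. On the event $\{G\le0\}$, which has probability $e^{-1}$, the functions $\pm g_*$ give the same observation. The average of their two losses is then at least $D_\beta$.

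(ii) By scaling, the minimax risk on an interval of length $T$ at noise level $\eps$ is $T^{2\beta+1}\rho(\eps T^{-\beta-1/2})$. Call it $r(T)$ when $\eps=1$. Estimating separately on two subintervals shows that $r$ is subadditive. It is locally bounded on $(0,\infty)$, because $\rho$ is finite and monotone. By Fekete's lemma $r(T)/T$ has a finite limit, and this limit is $\cb$. It is positive by the classical bound $\rho(\eps)\ge c\eps^{2\gamma}$ \cite{IK}.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\theta$ range over a compact metric space, and let $\xi$ be a random element. Let the observation $O(\theta,\xi)$ take values in a Polish space, and let the target $V(\theta,\xi)$ take values in a compact convex subset $\mathcal C$ of a Hilbert space. Assume that both are continuous in $\theta$. Let $w\ge0$ be continuous with $\E\sup_\theta w(O)<\infty$. Then, for the risk $\E[w(O)|\delta(O)-V|^2]$, the minimax value is the Bayes risk of some prior, and it is approached by continuous $\mathcal C$-valued rules $\delta$. If $O$ is a sequence, these rules can be taken to depend on finitely many coordinates.
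\end{lemma}

\begin{proof}
The rules in question form a convex set. Their integrated risk is convex in $\delta$, and is affine and continuous on the compact set of priors. By Fan's minimax theorem \cite{Fan}, the infimum over these rules and the maximum over priors can be exchanged. For a fixed prior, $\E[V\mid O]$ is a limit in the weighted $L^2$ space of bounded continuous functions of $O$, which may be taken to depend on finitely many coordinates. Projecting them on $\mathcal C$ shows that the infimum is the Bayes risk. Finally, no Bayes risk exceeds the minimax value.
\end{proof}

The lemma applies to \eqref{eq:game}, with $\mathcal C$ the set of restrictions to $\R_+$ of the elements of $\mathcal G$.

For the white noise problem, let $\mathcal K$ be the set of $g$ on $[0,1]$ with $[g]\le1$ that are orthogonal to $e_0,\dots,e_d$. It is convex and compact in $C^d$, so the $C^d$ and $L^2$ topologies agree on it. We also note that, on a bounded interval and for smooth $\psi$ with values in $[0,1]$, Leibniz's rule gives
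\begin{equation}\label{eq:cut}
[\psi g]\le[g]+C_\psi\|g\|_{C^d}.
\end{equation}

\begin{lemma}\label{lem:wn}
Let $0<\eta<1/10$.

\textup{(i)} There is $\eps_0>0$ such that, for each compact interval $E\subset(0,\eps_0]$, there are $m>d$ and a continuous map $\delta:\R^{m-d}\times E\to\mathcal K$ with
\[
(d+1)\eps^2+\E\|\delta(y_{d+1},\dots,y_m,\eps)-g\|^2\le(\cb+\eta)\eps^{2\gamma},\qquad g\in\mathcal K,\ \eps\in E.
\]

\textup{(ii)} There are $\eps>0$ and a prior $\pi$ on a finite set of functions $v\in C_c^\infty((\eta,1-\eta))$, with $[v]\le1+\eta$ and $\|v^{(d)}\|_\infty\le\eta/2$, whose Bayes risk at noise level $\eps$ is at least $(1-6\eta)\cb\eps^{2\gamma}$.
\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{lem:minimax} with parameter $(g,\eps)$, observation $(\eps,(y_i)_{i>d})$ and weight $\eps^{-2\gamma}$. Conditioning on $\eps$ bounds every Bayes risk by $\sup_E\eps^{-2\gamma}\rho(\eps)$. Since $\eps^2=o(\eps^{2\gamma})$, the claim follows.

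(ii) \emph{Localization.} We claim that there is $g_0\in\mathcal K$ all of whose neighbourhoods $\mathcal U$ in $\mathcal K$ satisfy
\begin{equation}\label{eq:hard}
\limsup_{\eps\to0}\eps^{-2\gamma}\rho(\eps,\mathcal U)\ge\cb .
\end{equation}
Otherwise $\mathcal K$ is covered by finitely many open sets for which this limit is at most some $c'<\cb$. By adding and subtracting independent noise, split the observation into two independent ones, of levels $\eps\sqrt{1+s^{-2}}$ and $\eps\sqrt{1+s^2}$. The cover has a Lebesgue number in $L^2$, and $\mathcal K$ is compact. So finitely many coordinates of the first observation select a set of the cover that contains $g$, except with probability $O(e^{-c/\eps^2})$. Apply to the second observation a nearly minimax $\mathcal K$-valued rule for that set. Randomization does not lower a quadratic minimax risk, and $\rho(\eps)\le\rho(\eps,\mathcal K)+(d+1)\eps^2$. Hence $\cb\le(1+s^2)^\gamma c'$, which is false for small $s$.

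\emph{Folding.} Take $\psi\in C_c^\infty((\eta,1-\eta))$ with values in $[0,1]$, equal to $1$ on $[2\eta,1-2\eta]$. For $s>0$, choose $z_0$ such that the set $\{g_0^{(d)}\in z_0+s\mathbb Z\}$ has measure zero. Let $O$ be its complement in $(2\eta,1-2\eta)$, which is open. Put $F(z)=\mathrm{dist}(z,z_0+2s\mathbb Z)$. Take $\chi_0\in C_c^\infty(O)$ with values in $[0,1]$, equal to $1$ on a finite union $O'$ of intervals of total length at least $1-5\eta$. The function $F'(g_0^{(d)})=\pm1$ is locally constant on $O$, so $\chi=\chi_0F'(g_0^{(d)})$ is smooth.

Let $g_1$ be the $d$-fold integral of $F(g_0^{(d)})$ from $0$. Let $\mathcal U$ be the closed $C^d$-ball of $\mathcal K$ with centre $g_0$ and radius $r$. For $g\in\mathcal U$ put
\[
\tilde g=g_1+\chi(g-g_0),\qquad v_g=\psi\tilde g=\psi g_1+\chi(g-g_0).
\]
If $r$ is small, then $F$ is affine between $g_0^{(d)}(t)$ and $g^{(d)}(t)$ for all $t$ in the support of $\chi_0$. Therefore
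\[
\tilde g^{(d)}=(1-\chi_0)F(g_0^{(d)})+\chi_0F(g^{(d)})+\sum_{i<d}\binom di\chi^{(d-i)}(g-g_0)^{(i)}.
\]
As $F$ is $1$-Lipschitz with values in $[0,s]$, we get $[\tilde g]\le1+C_\chi r$ and $\|\tilde g\|_{C^d}\le Cs+C_\chi r$. Choose first $s$ and then $r$ small. By \eqref{eq:cut}, all elements of $\mathcal F=\{v_g:g\in\mathcal U\}$ then satisfy $[v_g]\le1+\eta$ and $\|v_g^{(d)}\|_\infty\le\eta/2$.

\emph{Comparison of risks.} From an observation $dy=g\,dt+\eps\,dB$ and an independent Brownian motion $B'$, form
\[
\psi g_1dt+\chi\,(dy-g_0dt)+\eps\sqrt{1-\chi^2}\,dB'.
\]
This is an observation of $v_g$ at level $\eps$. On $O'$ we have $|\chi|=1$, so an estimator of $v_g$ gives an estimator of $g$ with the same error there. The rest of $[0,1]$ consists of finitely many intervals of total length at most $5\eta$. By the scaling in the proof of Lemma~\ref{lem:const}, $g$ can be estimated on them with risk at most $(5\eta\cb+o(1))\eps^{2\gamma}$. By \eqref{eq:hard}, it follows that $\rho(\eps,\mathcal F)>(1-6\eta)\cb\eps^{2\gamma}$ for some $\eps$.

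The set $\mathcal F$ is convex and compact, so by Lemma~\ref{lem:minimax} this value is a Bayes risk. Moving each point of the prior by at most $r'$ in $L^2$ changes the Bayes risk by $O(r'+r'/\eps)$. We may thus move the prior to a finite net of $\mathcal F$ and mollify. Mollification increases neither $[v]$ nor $\|v^{(d)}\|_\infty$.
\end{proof}

\subsection{Proof of \eqref{eq:reg} and of Lemma~\ref{lem:cell}}\label{sec:cells}

\begin{proof}
By It\^o's formula,
\[
\E_x(X_\Delta-x)^2=\int_0^\Delta\E_x\big[a(X_s)+2(X_s-x)b(X_s)\big]ds.
\]
Since $b$ is bounded and Lipschitz, $\E_x(X_s-x)$ and $\E_x[(X_s-x)b(X_s)]$ are $O(s)$. Taylor's formula then gives $|\E_xa(X_s)-a(x)|\le Cs^{(\beta\wedge2)/2}$. This bounds $\varrho^j_k$. The claims on $\zeta^j_k$ follow from the standard estimate
\begin{equation}\label{eq:euler}
\|X_\Delta-x-\sigma(x)W_\Delta\|_{L^p(\P_x)}\le C_p\Delta .
\end{equation}

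(i) On a cell, $y=S(x)$ is $O(u)$ and varies by $O(1/u)$. Hence $f_n\asymp f_J$ by Lemma~\ref{lem:dens}(i) and (iii). For the deviation bound we use Kac's moment argument, which also appears in \cite{Rib}. Let $V$ be the number of $k\in\{1,\dots,n-1\}$ with $X_{k\Delta}\in J$. From any starting point, the expected number of visits to $J$ up to time $1$ is at most $1+Cl\sum_{k=1}^n(k\Delta)^{-1/2}\le Cnl$. By the Markov property,
\[
\E V^p\le p!\,(Cnl)^{p-1}\E V\le p!\,(Cnl)^pf_J .
\]
Bernstein's inequality for the $N$ independent paths gives the claim.

(ii) Let $e=(e_0,\dots,e_d)^\top$ and $\Psi_J=w_J^{-1}\sum_{(J)}ee^\top(t^j_k)$. By (i), the eigenvalues of $\Psi_J$ lie in $[c,C]$ on an event $\Omega_J$ of the required probability. On this event the sum has $O(w_J)$ terms, since $e_0=1$. Let $P$ be the Taylor polynomial of $a$ of degree $d$ at $x_J$. The coefficient vector of $\w a_J-P$ is
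\[
\Psi_J^{-1}w_J^{-1}\sum\nolimits_{(J)}e(t^j_k)\big\{(a-P)(X^j_{k\Delta})+\varrho^j_k+\zeta^j_k\big\}.
\]
It remains to use $\sup_J|a-P|\le Cl^\beta$ and $\E|\sum_{(J)}e(t^j_k)\zeta^j_k|^2\le Cw_J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upR}}

\begin{proof}
By \eqref{C1}, $N\le n^{\beta\wedge2}$ for large $N$. So every negative power of $n$ is negligible with respect to every negative power of $u$.

\medskip\noindent\emph{Step 1: a pilot estimator.} For $0\le k\le n$, let $\tilde a^j_k$ be the average of $\lfloor\sqrt n\rfloor$ consecutive variables $U^j_i$ with $|i-k|\le\sqrt n$. By \eqref{eq:reg}, Burkholder's inequality and the Lipschitz property of $a$,
\[
\|\tilde a^j_k-a(X^j_{k\Delta})\|_{L^p}\le C_pn^{-1/4}\qquad\text{for all }p .
\]
Let $[M_-,M]$ be the range of the $N$ continuous paths, and let $\w M_-$ and $\w M$ be the smallest and largest observations. Let $\Omega$ be the event on which:
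\begin{itemize}
\item $|\tilde a^j_k-a(X^j_{k\Delta})|\le n^{-1/5}$ for all $j,k$;
\item each path oscillates by at most $n^{-1/5}$ between consecutive grid times;
\item $S(M)$ and $-S(M_-)$ belong to $[u/2,2u]$.
\end{itemize}
By Lemma~\ref{lem:tail}, $q(x)=N^{-1/4+o(1)}$ when $S(x)=u/2$, and $q(x)=N^{-4+o(1)}$ when $S(x)=2u$. With Markov's inequality for large $p$, this gives $\P(\Omega^c)=O(N^{-2})$. It therefore suffices to bound the loss on $\Omega$.

Fix a sequence that is dense in $\mathcal A$ for locally uniform convergence. Let $\check a$ be its first element with $\max_{j,k}|\check a(X^j_{k\Delta})-\tilde a^j_k|\le2n^{-1/5}$, or $\check a=\kappa_0^2$ if there is none. On $\Omega$ such an element exists, and every point of $[\w M_-,\w M]$ is within $n^{-1/5}$ of an observation. Using also \eqref{eq:interp}, we get on $\Omega$
\begin{equation}\label{eq:pilot}
\sup_{[\w M_-,\w M]}|\check a-a|\le Cn^{-1/5},\qquad\max_{i\le d}|(\check a-a)^{(i)}(\w M)|\le Cn^{-c}.
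\end{equation}

\noindent\emph{Step 2: inside the range.} Partition $\R$ into intervals $J$ of length $h$. For $x\in J\cap[\w M_-,\w M]$, let $\w a(x)$ be the projection of $\w a_J(x)$ on $[\check a(x)-n^{-1/6},\check a(x)+n^{-1/6}]$. On $\Omega$, the error is at most $\min(|\w a_J-a|,2n^{-1/6})$. Moreover, the range is covered by the $O(u/h)$ cells that meet $[-2\kappa_1u,2\kappa_1u]$. By Lemma~\ref{lem:cell} and the inequality $f_Je^{-cNf_J}\le C/N$, the contribution to the risk is at most
\[
C\sum_Jhf_J\Big(h^{2\beta}+\Delta^{\beta\wedge2}+\frac1{Nnhf_J}+n^{-1/3}e^{-cNf_J}\Big)\le C\Big(uh^{2\beta}+\Delta^{\beta\wedge2}+\frac{un^{-1/3}}N\Big).
\]
The atom at $0$ adds $O(h^{2\beta}+\Delta^{\beta\wedge2}+e^{-cN})$. Since $n\ge N^{1/\beta}$, we have $h^{2\beta}\le N^{-1-1/(2\beta+1)}$. By \eqref{C1}, all these terms are $o(\rout)$.

\medskip\noindent\emph{Step 3: locating the maximum.} Put $G_N=(\w M-x_N)/\lambda$. On $\Omega$, the discrete and continuous maxima of each path differ by $o(\lambda)$. So $G_N$ converges in law to $G$, by \eqref{eq:gumbel}. Put $\w\lambda=\check a(\w M)^{1/2}/u$. By \eqref{eq:pilot}, $\w\lambda/\lambda=1+O_\P(1/u)$.

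The convergence in \eqref{eq:gumbel} is uniform over $\Theta$. We can therefore choose deterministic integers $k_N\to\infty$, with $k_N\le u$, such that $Nq(x_N+\lambda t)e^t\to1$ uniformly over $\Theta$ and $|t|\le1+\log k_N$. Let $\w M'$ be the $k_N$-th largest of the $N$ discrete path maxima. For $|s|\le1$, the number of paths that exceed $x_N+\lambda(s-\log k_N)$ is binomial with mean $(1+o(1))k_Ne^{-s}$. By Chebyshev's inequality, $\w M'=x_N-\lambda\log k_N+o_\P(\lambda)$. Hence
\[
\w G:=\frac{\w M-\w M'}{\w\lambda}-\log k_N=G_N+o_\P(1).
\]

\noindent\emph{Step 4: extrapolation.} Fix $\eta>0$. By Lemma~\ref{lem:minimax}, there is a continuous rule $\Pi$ with maximal risk at most $\db+\eta$ in \eqref{eq:game} and with $|\Pi(\cdot)(t)|\le g_*(t)$. Using the notation for Taylor remainders, define three elements of $\mathcal G$:
\[
g^N(t)=\frac{a_{x_N}(\lambda t)}{R\lambda^\beta},\qquad\bar g(t)=\frac{a_{\w M}(\w\lambda t)}{R\w\lambda^\beta},\qquad\check g(t)=\frac{\check a_{\w M}(\w\lambda t)}{R\w\lambda^\beta}.
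\]
For $t>0$ set
\[
\w a(\w M+\w\lambda t)=\sum_{i\le d}\check a^{(i)}(\w M)\frac{(\w\lambda t)^i}{i!}+R\w\lambda^\beta\,\Pi(\w G,\check g^-)(t).
\]
Let $\omega_N(t)=Nu^2\w\lambda f_n(\w M+\w\lambda t)$. By \eqref{eq:pilot}, the normalized loss
\[
\mathcal L_N=\one_\Omega\frac{Nu^2}{R^2\lambda^{2\beta}}\int_{\w M}^\infty(\w a-a)^2f_n
\]
equals
\[
\one_\Omega\Big(\frac{\w\lambda}\lambda\Big)^{2\beta}\int_0^\infty\Big(\Pi(\w G,\check g^-)(t)-\bar g(t)+o(1)(1+t)^d\Big)^2\omega_N(t)\,dt,
\]
where the term $o(1)$ has a deterministic bound. On $\Omega$ we have $M\le\w M+1/u$, so \eqref{eq:dom} gives $\omega_N(t)\le CNq(M)e^{-ct}$. The variable $q(M)$ is the minimum of $N$ independent uniform variables, so $\E(Nq(M))^2\le2$. Thus $(\mathcal L_N)$ is uniformly integrable, and large values of $t$ contribute uniformly little.

Take any sequence of parameters, and a subsequence along which $g^N\to g\in\mathcal G$. We have $\bar g(t)=(\lambda/\w\lambda)^\beta g^N_{G_N}(t\w\lambda/\lambda)$. By \eqref{eq:pilot} and \eqref{eq:gumbel}, both $\check g^--\bar g^-$ and $\omega_N(t)-e^{-G_N-t}$ tend to $0$ locally uniformly, in probability. By Step 3 and the continuity of $\Pi$, the variable $\mathcal L_N$ converges in law to
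\[
e^{-G}\int_0^\infty\big(\Pi(G,g_G^-)(t)-g_G(t)\big)^2e^{-t}dt .
\]
Consequently $\limsup\sup_\Theta\E\mathcal L_N\le\db+\eta$. As $\lambda\le\kappa_1/u$, the half-line $(\w M,\infty)$ contributes at most $(\db+\eta+o(1))R^2\kappa_1^{2\beta}/(Nu^{2\beta+2})$. The reflected construction gives the same bound on $(-\infty,\w M_-)$. Finally let $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upI}}

\begin{proof}
(i) Fix $\eta$. Partition $I$ into cells of equal length $l\sim Th$, and put
\[
\eps_J^2=\frac{2a^2(x_J)}{R^2l^{2\beta}w_J}.
\]
Then $\eps_J^2\asymp T^{-2\beta-1}$, with constants that do not depend on $T$. Fix $T$ so large that all $\eps_J$ lie in one compact interval $E\subset(0,\eps_0]$. Take $m$ and $\delta$ from Lemma~\ref{lem:wn}(i), and let now $e=(e_0,\dots,e_m)^\top$.

On a cell $J$, let $\w\vartheta\in\R^{m+1}$ be the least squares coefficient of $U^j_k/(Rl^\beta)$ on $e(t^j_k)$. Let $\w\eps$ be the projection on $E$ of $(2\w\vartheta_0^2/\max(1,\sum_{(J)}1))^{1/2}$. Define
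\[
\w a(x_J+lt)=Rl^\beta\Big\{\sum_{i\le d}\w\vartheta_ie_i(t)+\delta(\w\vartheta_{d+1},\dots,\w\vartheta_m,\w\eps)(t)\Big\}.
\]
The function $g(t)=a(x_J+lt)/(Rl^\beta)$ satisfies $[g]\le1$. Let $\vartheta=(\langle g,e_i\rangle)_{i\le m}$ and $g^\perp=g-\sum_{i\le d}\vartheta_ie_i\in\mathcal K$. The function $g-\vartheta^\top e$ is uniformly bounded and orthogonal to $e_0,\dots,e_m$.

Since $\log(Nn)=o(N)$, there is $\eta_N\to0$ with $e^{-c\eta_N^2N}=o(h^{2\beta})$ for every $c>0$. Apply Lemma~\ref{lem:cell}(i) with $\eta_N$ to multiples of the entries of $ee^\top$ and of $(g-\vartheta^\top e)e$. By Lemma~\ref{lem:dens}(iv), $f_J\ge c$ and $f_n/f_J\to1$ on $J$. By \eqref{C2}, $\varrho^j_k=o(l^\beta)$. Hence, outside an event of probability $o(h^{2\beta})$, the normal equations give
\[
\w\vartheta-\vartheta=(\mathrm{Id}+o(1))V+o(1),\qquad V=\frac1{Rl^\beta w_J}\sum\nolimits_{(J)}e(t^j_k)\zeta^j_k,
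\]
with deterministic bounds on the terms $o(1)$. The covariance of $V$ is $\eps_J^2\mathrm{Id}+o(1)$, and its predictable covariance is $\eps_J^2\mathrm{Id}+o_\P(1)$. The fourth moments of its terms sum to $O(1/w_J)\to0$. Also $\w\eps-\eps_J\to0$ in probability, because $\vartheta_0\sim a(x_J)/(Rl^\beta)\to\infty$.

Consider any sequence of parameters and cells along which $(g^\perp,\eps_J)$ converges in the compact set $\mathcal K\times E$, and let $\eps$ be the limit of $\eps_J$. By the martingale central limit theorem, $\w\vartheta-\vartheta$ converges in law to $\mathcal N(0,\eps^2\mathrm{Id})$. The rule $\delta$ is bounded and continuous, and the first $d+1$ coordinates are controlled by the covariance of $V$. So Lemma~\ref{lem:wn}(i) gives, uniformly in $J$ and in the parameter,
\begin{align*}
\E\int_J(\w a-a)^2f_n&\le(\cb+\eta+o(1))\,f_JR^2l^{2\beta+1}\eps_J^{2\gamma}\\
&=(\cb+\eta+o(1))\,\frac{R^{2-2\gamma}}{(Nn)^\gamma}\;l\,(2a^2(x_J))^\gamma f_J^{1-\gamma}.
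\end{align*}
The atom at $0$ contributes $O(h^{2\beta}/n)$. By Lemma~\ref{lem:dens}(iv), the sum over $J$ of $l(2a^2(x_J))^\gamma f_J^{1-\gamma}$ is $\int_I(2a^2)^\gamma f^{1-\gamma}+o(1)$. Since $3\gamma>1$, \eqref{eq:mono} gives
\[
(2a^2)^\gamma f^{1-\gamma}=2^\gamma a^{3\gamma-1}(af)^{1-\gamma}\le(2\kappa_1^4)^\gamma(f^\mu)^{1-\gamma}.
\]
Letting $\eta\to0$ proves (i).

(ii) Fix an integer $A\ge1$, and use the estimator of (i) on $[-A,A]$. For each integer $k\in[A,A_N]$, split $[k,k+1]$ and $[-k-1,-k]$ into $\lceil1/(hk^2)\rceil$ equal cells, and use $\w a_J$ on each. On these cells $|S|\le(A_N+1)/\kappa_0\le(1-c)u$. By Lemma~\ref{lem:dens}(iii), $Nf_J\ge N^{c'}$ for some $c'>0$. Since $\log n=N^{o(1)}$, it follows that $\P(\Omega_J^c)=o(h^{2\beta})$. By Lemma~\ref{lem:cell}(ii), \eqref{C2} and the Gaussian bound on $f_n$, these cells contribute at most
\[
C\sum_J\Big(l^{2\beta+1}f_J+\frac1{Nn}\Big)+o(h^{2\beta})\le Ch^{2\beta}\sum_{k\ge A}\big(k^{4\beta}e^{-ck^2}+k^{-2}\big)+o(h^{2\beta}),
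\]
where $C$ does not depend on $A$. As $h^{2\beta}=(Nn)^{-\gamma}$, it remains to let $A\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowI}}

\begin{proof}
We use Le Cam's method of limit experiments (see \cite{vdV}), cell by cell.

\medskip\noindent\emph{Step 1: the prior.} Fix $\mu\in\mathcal M$ and $\eta$. Take $\eps$ and $\pi$ from Lemma~\ref{lem:wn}(ii), and put $R'=R/(1+\eta)$. Starting from the left, fill $I$ with consecutive intervals $J_i=[x_i,x_i+l_i)$, where
\begin{equation}\label{eq:li}
Nn\,f^\mu(x_i)R'^2l_i^{2\beta+1}\eps^2=2\kappa_1^4 .
\end{equation}
Then $l_i\asymp h$, and a length $O(h)$ is left over. With $v_i$ independent of law $\pi$, let
\[
a(x)=\kappa_1^2-C_0h^\beta+R'\sum_il_i^\beta\,v_i\Big(\frac{x-x_i}{l_i}\Big),
\]
where $C_0$ is chosen so that $a\le\kappa_1^2$. Suppose that $x$ and $y$ lie in the supports of two different terms $i$ and $k$. Then $|x-y|\ge\eta\max(l_i,l_k)$, while
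\[
|a^{(d)}(x)-a^{(d)}(y)|\le R'\eta\max(l_i,l_k)^\alpha\le R'|x-y|^\alpha .
\]
In the other cases at most one term is involved. Hence $a\in\mathcal A$ for large $N$. By Lemma~\ref{lem:dens}(iv) and \eqref{eq:mono}, $f_n=f^\mu(x_i)+o(1)$ on $J_i$.

\medskip\noindent\emph{Step 2: one transition.} Fix $i$ and all $v_k$ with $k\ne i$. The bounds below are uniform in these choices. Let $a^v$ be the coefficient obtained with $v_i=v$, and $a^0$ the one obtained with $v_i=0$. Let $p^v$ and $p^0$ be the corresponding transition densities at time $\Delta$. The function $\phi_v=\log(a^v/a^0)$ is supported in $J_i$, and satisfies $|\phi_v|\le Ch^\beta$ and $|\phi_v'|\le Ch^{\beta-1}$. For each of these coefficients,
\[
p_\Delta(x,y)=\frac{a(x)^{1/4}a(y)^{-3/4}}{\sqrt{2\pi\Delta}}\exp\Big(\int_x^y\mu-\frac{D^2}{2\Delta}\Big)\Lambda_\Delta(S(x),S(y)),\qquad D=\int_x^y\frac1\sigma .
\]
By \eqref{eq:DF} and \eqref{C2}, $|\log\Lambda_\Delta|\le C\Delta(1+h^{\beta-2})=o(h^\beta)$. Moreover,
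\[
D^v=e^{-\phi_v(x)/2}D^0+O(h^{\beta-1}(y-x)^2),
\]
and both $D^v$ and $D^0$ equal $(1+O(h^\beta))(y-x)/\kappa_1$. Put $z=(y-x)/\sqrt\Delta$. Since $\sqrt\Delta=o(h)$, we obtain
\[
\log\frac{p^v}{p^0}(x,y)=\frac{\phi_v(x)}2\Big(\frac{z^2}{\kappa_1^2}-1\Big)+o(h^\beta)(1+|z|^3),\qquad\Big|\log\frac{p^v}{p^0}(x,y)\Big|\le Ch^\beta(1+z^2).
\]
Work under $a^0$, and let $\xi^j_k=(W^j_{(k+1)\Delta}-W^j_{k\Delta})/\sqrt\Delta$. Define $r^j_k$ by
\[
\frac{p^v}{p^0}\big(X^j_{k\Delta},X^j_{(k+1)\Delta}\big)=1+m^j_k(v)+r^j_k,\qquad m^j_k(v)=\tfrac12\phi_v(X^j_{k\Delta})\big((\xi^j_k)^2-1\big).
\]
Both $m^j_k(v)$ and $r^j_k$ are martingale differences. The variable $z$ is sub-Gaussian by Lemma~\ref{lem:dens}(i), and $z/\kappa_1-\xi^j_k\to0$ in every $L^p$ by \eqref{eq:euler}. Therefore $\E[(r^j_k)^4\mid X^j_{k\Delta}=x]=o(h^{4\beta})$, uniformly in $x$.

Let $\delta_x=\mathrm{dist}(x,J_i)$, and suppose that $\delta_x>0$. The event $|y-x|>\delta_x/2$ has probability at most $Ce^{-c\delta_x^2/\Delta}$. On its complement, $p^v$ and $p^0$ differ only through $\Lambda_\Delta$. After centring at $S(x)$, the two integrands in \eqref{eq:DF} coincide unless the bridge reaches the image of $J_i$. This has probability at most $e^{-c\delta_x^2/\Delta}$, so $|r^j_k|\le o(h^\beta)e^{-c\delta_x^2/\Delta}$ there. By the Cauchy--Schwarz inequality and $\Delta\le h^2$, we have for all $x$
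\[
\E[(r^j_k)^2\mid X^j_{k\Delta}=x]\le o(h^{2\beta})\,e^{-c\delta_x^2/h^2}.
\]
Since $f_n\le C$ and $nh\to\infty$,
\begin{equation}\label{eq:rem}
\sum_{j,k}\E(r^j_k)^2=o(h^{2\beta})(N+Nnh)=o(1).
\end{equation}

\noindent\emph{Step 3: the limit experiment.} The indices $k=0$ are negligible, because $Nh^{2\beta}=1/(nh)\to0$. By Lemma~\ref{lem:cell}(i) and \eqref{eq:li}, the predictable covariances satisfy
\[
\frac12\sum_{j,k}(\phi_v\phi_{v'})(X^j_{k\Delta})\to\frac{\langle v,v'\rangle}{\eps^2}\quad\text{in probability}.
\]
Also $\sum_{j,k}\E\,m^j_k(v)^4=O(h^{2\beta})$. We apply the martingale central limit theorem, \eqref{eq:rem} and a second-order expansion of the logarithm. The likelihood ratios $L_v$ of $a^v$ with respect to $a^0$ then converge jointly in law to
\[
\exp\Big(\frac1\eps\int_0^1v\,dB-\frac{\|v\|^2}{2\eps^2}\Big).
\]
These are the likelihood ratios of the white noise model. Given the other $v_k$, the Bayes risk for $v_i$ is the expectation under $a^0$ of $\min_g\sum_v\pi(v)L_v\|g-v\|^2$. This is a continuous non-negative function of $(L_v)$. By Fatou's lemma, the Bayes risk is at least $(1-6\eta)\cb\eps^{2\gamma}+o(1)$. Summing over $i$ and using \eqref{eq:li}, we get
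\begin{align*}
\Risk(I)&\ge(1-6\eta+o(1))\,\cb\sum_if^\mu(x_i)R'^2l_i^{2\beta+1}\eps^{2\gamma}\\
&=(1-6\eta+o(1))\,\cb R'^{\,2-2\gamma}\Big(\frac{2\kappa_1^4}{Nn}\Big)^\gamma\sum_il_i\,f^\mu(x_i)^{1-\gamma}.
\end{align*}
The last sum tends to $\int_I(f^\mu)^{1-\gamma}$. Let $\eta\to0$ and take the supremum over $\mu$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:few}}

\begin{proof}
Fix $\mu$. Take two distinct elements of $\mathcal A$ that differ only on a compact interval $I'\subset I\setminus\{0\}$, and drive both models by the same Brownian motions. A path avoids $I'$ with some probability $p>0$, so the two samples coincide with probability at least $p^N$. On that event the sum of the two losses is bounded below by a positive constant, because $f_n\ge c$ on $I'$ in both models.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowR}}

\begin{proof}
\emph{Step 1: a localized least favourable prior.} By Lemma~\ref{lem:minimax}, there is a random element $g$ of $\mathcal G$ whose Bayes risk in \eqref{eq:game} is $\db$. The $\sigma$-field $\mathcal H_s$ generated by $g_s^-$ is also generated by the increments of $g^{(d)}$ on $(-\infty,s]$. It therefore increases with $s$.

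Fix $\eta,T>0$. Let $v_0$ be the $C^d$ function that vanishes on $(-\infty,-T]$ and satisfies
\[
v_0^{(d)}(t)=g^{(d)}(t\wedge T)-g^{(d)}(-T),\qquad t\ge-T.
\]
Let $v=v_0\,\psi(\cdot/T')$, where $T'\ge2T$ and $\psi\in C_c^\infty((-1,1))$ has values in $[0,1]$ and equals $1$ on $[-1/2,1/2]$. The function $t\mapsto v_0(T't)/T'^\beta$ has seminorm at most $1$, and its $C^d$ norm on $[-1,1]$ is at most $C_TT'^{-\alpha}$. By \eqref{eq:cut}, we can fix a deterministic $T'$ such that $[v]\le1+\eta$.

For $-T\le s\le t\le T$, the restriction of $v$ to $(-\infty,s]$ is $\mathcal H_s$-measurable. So is $v(t)-g_s(t-s)$, which is the Taylor polynomial of $v$ at $s$. Put
\[
F_T(s)=\one_{|s|\le T}\int_s^T\E\big[\mathrm{Var}(v(t)\mid\mathcal H_s)\big]e^{-t}dt .
\]
Here $v(t)$ can be replaced by $g_s(t-s)$. By monotone convergence, $\E F_T(G)\to\db$ as $T\to\infty$. The function $F_T$ is bounded, and it is non-increasing on $[-T,T]$. It is thus continuous almost everywhere.

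\medskip\noindent\emph{Step 2: the hypotheses.} Fix $\mu\in\mathcal M$ and $\kappa\in(\kappa_0,\kappa_1)$, and let $z_N=\kappa_0(u-\sqrt u)$. Let $a^0$ be even, equal to $\kappa_0^2$ on $[0,z_N]$ and equal to $\kappa^2$ on $[z_N+u^{1/4},\infty)$. In between, let it follow a dilation of a fixed smooth increasing profile, so that $[a^0]\to0$.

Let $x^+>0$ be the level $x_N$ for the parameter $(a^0,\mu)$, and let $x^-<0$ be its analogue for the minimum. Since $|S(x^\pm)|=u+O(1)$,
\[
|x^\pm|=z_N+\kappa\sqrt u+O(u^{1/4})\sim\kappa_0u .
\]
For large $N$, the unit neighbourhoods of $x^\pm$ therefore lie in $[-A_N,A_N]$, and $a^0=\kappa^2$ on them. Put $\lambda=\kappa/u$ and $R'=R/(1+2\eta)$. With independent copies $v_1,v_2$ of $v$, define
\[
a(x)=a^0(x)+R'\lambda^\beta\Big\{v_1\Big(\frac{x-x^+}\lambda\Big)+v_2\Big(\frac{x^--x}\lambda\Big)\Big\}.
\]
The two perturbations are at a distance of order $u$, so $[a]\le R'(1+\eta)+o(1)$. Hence $a\in\mathcal A$ for large $N$.

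Let $T''=T'+1$. Take a deterministic smooth function $\bar v$, supported in $[-T'',T'']$, that dominates all possible values of $v$. Define $\bar a$ like $a$, with $\bar v$ in place of $v_1$ and $v_2$. Then $a\le\bar a$. The function $\bar a$ is uniformly Lipschitz with values in $[\kappa_0^2,\kappa_1^2]$, so Lemma~\ref{lem:tail} applies to it.

We claim that, for $\bar a$ and uniformly for all values of $a$,
\begin{equation}\label{eq:same}
Nq(x^++\lambda t)\to e^{-t},\qquad Nu^2\lambda f_n(x^++\lambda t)\to e^{-t},
\end{equation}
locally uniformly in $t$. Let $y^\pm=x^\pm\mp T''\lambda$. The paths of all these models can be coupled with those of $a^0$ until they leave $(y^-,y^+)$. They leave through $y^-$ before time $1$ with probability $O(1/N)$. From $y^-$, they reach $y^+$ within one unit of time with probability $o(1)$. So $Nq(y^+)$ differs by $o(1)$ from its value under $a^0$, and tends to $e^{T''}$. By \eqref{eq:gumbel} and the monotonicity of $q$, the level $x_N$ of each model is $y^++(T''+o(1))\sigma(x_N)/u$. Hence $\sigma(x_N)\to\kappa$ and $x_N=x^++o(\lambda)$. Now \eqref{eq:same} follows from \eqref{eq:gumbel}.

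\medskip\noindent\emph{Step 3: the Bayes risk.} Realize the sample by time change from independent copies $Z^1,\dots,Z^N$ of $Z$, independent of the prior. Let $\bar M$ be the maximum of the $N$ continuous paths obtained from the same $Z^j$ with the coefficient $\bar a$. Put $\bar G=(\bar M-x^+)/\lambda$. This variable depends only on the $Z^j$, and it converges in law to $G$ by \eqref{eq:same}.

By \eqref{eq:order}, the sample under $a$ is a function of the $Z^j$ and of the restriction of $a$ to $(-\infty,\bar M]$. Condition on the $Z^j$ and on $v_2$, and suppose that $\bar G=s\in[-T,T]$. Then $v_1$ keeps its prior law, and every estimator $\w a$ is measurable with respect to the $\sigma$-field $\mathcal H_s$ attached to $v_1$. By \eqref{eq:same}, the expectation over the prior and the sample satisfies
\[
\E\int_{x^+-T\lambda}^{x^++T\lambda}(\w a-a)^2f_n\ \ge\ (1+o(1))\,\frac{R'^2\lambda^{2\beta}}{Nu^2}\,\E F_T(\bar G).
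\]
By Step 1, $\E F_T(\bar G)\to\E F_T(G)$. The same argument applies around $x^-$. Adding the two bounds gives
\[
\liminf\,Nu^{2\beta+2}\,\Risk([-A_N,A_N])\ge2R'^2\kappa^{2\beta}\,\E F_T(G).
\]
Finally let $T\to\infty$, $\eta\to0$ and $\kappa\to\kappa_1$.
\end{proof}

\end{document}
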